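\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\fix}{\mathrm{fix}}

\title{The price of verified calibration beyond classification}
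\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration test can reject a probabilistic model, but it cannot establish that
the expected calibration error is small. The usual remedy is to coarsen the
predictions, by binning or by adding noise, and to verify the coarsened model. We
determine, up to constant factors, the best possible trade-off between labels,
verified error and lost accuracy, for each individual model and on any Polish
target space. Error is measured by a squared maximum mean discrepancy and is
controlled in expectation. Accuracy is measured by the associated kernel score,
such as the Brier score or the CRPS. The verifier knows a reference distribution
of the predictions. Our lower bounds assume that one bounded statistic of the
target has predicted variance bounded away from zero, and their constants depend
only on this bound. If the guarantee must hold for every data distribution, the
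optimal error with $n$ labels is of order $\delta+\sqrt B/n$, minimized over all
ways of quantizing all but a fraction $\delta$ of the predictions into $B$ bins
within the permitted loss. Thus no randomized or data-dependent post-processing
improves on binning by more than constant factors in error and loss. If the
guarantee is only needed when the predictions follow the reference distribution,
the optimal error is given by a variational formula over kernels. It is attained
by the kernel calibration statistic of Widmann, Lindsten and Zachariah with a
suitable kernel. The two answers can be far apart: for a family of Gaussian
regression models the first requires exponentially many labels in the dimension,
and the second polynomially many.
\end{abstract}

\section{Introduction}

A probabilistic model maps a feature $X$ to a distribution $P=P_X$ for a target
$Y$. Its predictions can be taken at face value if they have the following
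property.

\begin{definition}\label{def:calibration}
A model is calibrated if $\Prob(Y\mid P)=P$ almost surely.
\end{definition}

\citet{Widmann2021} showed how to test this property on arbitrary target spaces.
They compare the laws of $(P,Y)$ and $(P,Z)$, where $Z\sim P$, by means of a
kernel. This leads to the squared kernel calibration error (SKCE) and its unbiased
estimators. They left open how the kernel is best chosen, and whether these
estimators can help to obtain calibrated models without an uncontrolled loss of
accuracy.

A test, however, can only refute calibration. Someone who wants to rely on a model
needs an upper bound on its expected calibration error (ECE), the mean discrepancy
between the two sides of Definition~\ref{def:calibration}. For noisy targets and
continuously distributed predictions, no finite sample can certify that this error
is small without further assumptions \citep{Lee2023,Angelopoulos2024}. The model
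therefore has to be modified before it can be verified.

Two modifications have been studied. The first is to bin the predictions.
\citet{Kumar2019} showed that the error of a classifier with $B$ well-balanced
bins can be estimated from $O(\sqrt B)$ labels, and \citet{Gupta2020} proved that
some form of discretization is needed for distribution-free calibration of binary
classifiers. The second is to add noise. \citet{Ciosek2026} showed that this makes
the error of any binary classifier certifiable, and conjectured that the technique
extends to more classes. Both modifications cost accuracy. It has not been known
which one costs less, whether some other post-processing beats both, or which
property of the model determines the cost.

In this paper we answer these questions up to constant factors. The answers hold
\emph{model by model}, in terms of a known reference distribution $\rho$ of the
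predictions. They assume no smoothness of $\Prob(Y\mid P)$ and no bound on the
dimension of predictions or targets. We use the ECE with respect to a squared
maximum mean discrepancy (MMD), control it in expectation, and measure accuracy by
the corresponding kernel score. The lower bounds require that the predictions are
not nearly deterministic, in the sense of condition~(N) below.

\begin{itemize}
\item If the guarantee has to hold for all data distributions, the cost is
determined by a trimmed $k$-means problem for $\rho$, and \emph{binning is
optimal} up to constants among all randomized and data-dependent procedures
(Theorem~\ref{thm:free}).
\item If the predictions are known to follow $\rho$, the cost is determined by a
game between a randomization and a kernel. The \emph{SKCE estimator is optimal} up
to constants among all procedures, once its kernel is chosen according to this
game (Theorem~\ref{thm:fix}).
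\item The two costs agree for regular parametric families. They can differ
exponentially for high-dimensional regression (Section~\ref{sec:examples}).
\end{itemize}

\section{Verified calibration: A general framework}\label{sec:framework}

Let $\cY$ be a Polish target space and $\cP$ the set of its probability measures.
Fix a bounded measurable kernel $k_\cY$ with separable reproducing kernel Hilbert
space $\cH$ and feature map $\phi$, scaled so that $\|\phi(y)-\phi(y')\|\le1$ for
all $y,y'$. Write
\[
\mu_p=\int\phi\,\dd p,\qquad d(p,q)=\|\mu_p-\mu_q\|\le 1
\]
for the mean embedding and the MMD. The kernel score of a prediction $q$ for an
outcome $y$ is $\|\phi(y)-\mu_q\|^2$. Up to scale, the Brier score and the
continuous ranked probability score (CRPS) on a bounded interval are of this form
\citep{Gneiting2007}.

By a \emph{law} we mean a joint distribution of $(P,Y)$. A \emph{post-processing}
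is a Markov kernel $G$ on $\cP$. It replaces $P$ by a prediction
$Q\sim G(P,\cdot)$, drawn independently of $Y$ given $P$. Under a given law its
calibration error is
\[
\ECE(G)=\Exp d^2\big(\Prob(Y\mid Q),Q\big).
\]
We write $\ECE(P)$ for the error of the unmodified model.

We describe the model by a reference distribution $\rho$ on $\cP$, the
distribution of its predictions on the inputs for which it was built. It involves
no labels, and we treat it as known. Let $\Prob_\rho$ be the calibrated law
$P\sim\rho$, $Y\mid P\sim P$. The \emph{loss} of $G$ is the increase in expected
kernel score under $\Prob_\rho$,
\[
L(G)=\Exp_{P\sim\rho}d^2(P,Q).
\]

\begin{definition}\label{def:verifier}
Consider a randomized procedure that observes $n$ i.i.d.\ pairs $(P_i,Y_i)$ and
then either abstains or releases a post-processing $G$, which may depend on the
data. It is an \emph{$(\alpha,\epsilon)$-verifier} over a class of laws if
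\begin{itemize}
\item[(V)] $\Exp[\one\{\text{release}\}\,\ECE(G)]\le\alpha$ under every law in the
class, and
\item[(P)] under $\Prob_\rho$, with probability at least $3/4$, it releases a $G$
with $L(G)\le\epsilon$.
\end{itemize}
We denote by $\alpha_n^\free(\epsilon)$ the infimum of the attainable $\alpha$
over the class of all laws, and by $\alpha_n^\fix(\epsilon)$ the infimum over the
class of laws with $P\sim\rho$.
\end{definition}

By (V), a model with error above $\alpha/\gamma$ is released with probability at
most $\gamma$. Condition (P) asks only that a good model is usually let through at
a small cost. A distribution-free verifier may use $\rho$ in its design, but its
guarantee has to survive if the data come from elsewhere. Clearly
$\alpha_n^\fix\le\alpha_n^\free$.

Recalibration methods are the special case that never abstains. If such a method
has expected error at most $\alpha$ over the class and expected loss at most
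$\epsilon$ under $\Prob_\rho$, then it is an $(\alpha,4\epsilon)$-verifier. Hence
our lower bounds apply to these methods too.

The upper bounds below need no further assumptions. For the lower bounds we assume
that the model predicts some irreducible noise.
\begin{itemize}
\item[(N)] There are $t\in\cH$ with $\|t\|\le1$ and $\sigma>0$ such that
$\Var_{Z\sim p}t(Z)\ge\sigma$ for $\rho$-almost all $p$.
\end{itemize}
For the CRPS on $[0,1]$ it suffices that the predicted variances are at least
$\sigma$. For a continuous non-constant kernel, (N) holds whenever the predictions
lie in a weakly compact family of distributions with full support. Some such
condition is necessary. If the model predicts point masses, one can release it
unchanged whenever all $n$ predictions are exactly right. This gives
$\alpha\le1/n$ at no loss, however spread out $\rho$ is.

Throughout, $n\ge4$ and $\epsilon>0$. The letters $C$ and $c$ denote positive
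universal constants unless stated otherwise.

\section{Distribution-free verification}\label{sec:free}

A \emph{trimmed binning} is a measurable partition $S_0,S_1,\dots,S_B$ of $\cP$
with $B\ge1$, where empty sets are allowed. Predictions in $S_0$ are left as they
are. For $j\ge1$, predictions in $S_j$ are replaced by the mixture
$\bar p_j=\Exp_\rho[P\mid P\in S_j]$, chosen arbitrarily if $\rho(S_j)=0$.

\begin{definition}\label{def:gamma}
The \emph{binning complexity} of $\rho$ is
\[
\Gamma_n(\epsilon)=\inf\bigg\{\rho(S_0)+\frac{\sqrt B}{n}\;:\;
\sum_{j=1}^B\int_{S_j}d^2(p,\bar p_j)\,\rho(\dd p)\le\epsilon\bigg\},
\]
where the infimum is over all trimmed binnings.
\end{definition}

The constraint is the trimmed $k$-means objective \citep{Cuesta1997} for the mean
embeddings of the predictions.

\begin{theorem}\label{thm:free}
There is a universal constant $C$ such that the following holds for every $\rho$,
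$n$ and $\epsilon$.
\begin{enumerate}
\item[(a)] $\alpha_n^\free(\epsilon)\le C\,\Gamma_n(\epsilon)$, and this bound is
achieved by verifiers that either release a fixed trimmed binning or abstain.
\item[(b)] If (N) holds, then
$\Gamma_n(C\epsilon)\le C\sigma^{-2}\,\alpha_n^\free(\epsilon)$.
\end{enumerate}
\end{theorem}

Under (N), every distribution-free $(\alpha,\epsilon)$-verifier can therefore be
replaced by a binning verifier with parameters $(C\sigma^{-2}\alpha,C\epsilon)$ and
the same number of labels. This is true whatever noise the verifier adds and
however it uses the data. The constants do not depend on the dimension or on the
number of scales present in $\rho$.

The proof is given in Appendix~\ref{app:free}. Part~(b) combines two adversaries,
neither of which suffices alone.

The first adversary changes the distribution of the predictions. It hides atoms of
mass about $1/(n^2\alpha)$ with deterministic outcomes. A valid post-processing
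has to drown each atom in a comparable amount of other mass. This yields a binning
with $O(n^2\alpha)$ bins, which is too many by a factor of $1/\alpha$.

The second adversary keeps $\rho$ and tilts the outcomes by a bounded random
field. It controls only the large eigenvalues of the smoothing operator of the
post-processing, which in general says little about binning. But on the bins
supplied by the first adversary, a multiple of the smoothing operator is itself an
admissible covariance for the field. This bounds its entire squared
Hilbert--Schmidt norm by $O(n^2\alpha^2)$. A facility location argument then turns
the bound into $O(n^2\alpha^2)$ bins.

\section{Verification for a fixed distribution of predictions}\label{sec:fix}

Sometimes it is known that $P\sim\rho$. This is the case when labelled cases are
sampled from a given finite population, or when the inputs of a simulator are
drawn by the user.

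A \emph{garbling} is a random variable $W$ that is generated from $P\sim\rho$ by a
Markov kernel, independently of $Y$ given $P$. It defines the smoothed model
$\bar P=\Exp[P\mid W]$, whose loss is $\Delta(W)=\Exp d^2(P,\bar P)$. Let $P'$ be a
conditionally independent copy of $P$ given $W$. Then
$\Delta(W)=\frac12\Exp d^2(P,P')$.

\subsection{Choice of kernel}

Let $\cK$ be the set of kernels $k(p,p')=\langle\psi(p),\psi(p')\rangle$, where
$\psi$ is a measurable map from $\cP$ to the unit ball of a separable Hilbert
space. We identify $k$ with its integral operator on $L^2(\rho)$, so that
$\|k\|_\HS^2=\iint k^2\,\dd\rho\,\dd\rho$.

\begin{definition}\label{def:phi}
The \emph{kernel complexities} of a garbling $W$ and of $\rho$ are
\[
\Phi_n(W)=\sup\big\{\Exp k(P,P'):k\in\cK,\ \|k\|_\HS\le1/n\big\},\qquad
\Phi_n(\epsilon)=\inf_{W:\,\Delta(W)\le\epsilon}\Phi_n(W).
\]
\end{definition}

One may think of $k$ as the covariance of a bounded random miscalibration. The
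norm constraint makes it undetectable from $n$ labels, and $\Exp k(P,P')$ is the
part of it that survives the garbling. The constant kernel shows that
$\Phi_n(W)\ge1/n$.

Duality provides a kernel for the verifier as well (Lemma~\ref{lem:dual}). For
every $W$ there is a square-integrable kernel $A$, with $0\preceq A\preceq I$ as an
operator and $\|A\|_\HS\le n\Phi_n(W)$, such that under every law with $P\sim\rho$
\begin{equation}\label{eq:sandwich}
\ECE(\bar P)-\Phi_n(W)\;\le\;\mathrm{SKCE}_{A\otimes k_\cY}\;\le\;\ECE(P).
\end{equation}
Here
$\mathrm{SKCE}_{A\otimes k_\cY}=\Exp A(P_1,P_2)\langle\phi(Y_1)-\mu_{P_1},\phi(Y_2)-\mu_{P_2}\rangle$
is the squared kernel calibration error of the original model. So a small SKCE for
this kernel certifies a small ECE for the smoothed model.

\subsection{Calibration tests}

The unbiased quadratic estimator of \citet{Widmann2021} for this kernel is
\begin{equation}\label{eq:ustat}
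U=\binom n2^{-1}\sum_{i<j}A(P_i,P_j)\,
\big\langle\phi(Y_i)-\mu_{P_i},\,\phi(Y_j)-\mu_{P_j}\big\rangle .
\end{equation}

\begin{theorem}\label{thm:fix}
Let $C_\star=4\cdot10^4$. The following holds for every $\rho$, $n$ and $\epsilon$.
\begin{enumerate}
\item[(a)] For every garbling $W$, releasing $\bar P$ if and only if
$U\le7\Phi_n(W)$ is a $(16\Phi_n(W),\Delta(W))$-verifier over the laws with
$P\sim\rho$. Hence $\alpha_n^\fix(\epsilon)\le16\,\Phi_n(\epsilon)$.
\item[(b)] If (N) holds, then
$\Phi_n(\epsilon)\le C_\star\sigma^{-2}\,\alpha_n^\fix(\epsilon)$.
\end{enumerate}
Both parts remain true for the logarithmic score, that is, if $d^2$ is replaced by
the Kullback--Leibler divergence in the definitions of $L$ and $\Delta$.
\end{theorem}

The proof is given in Appendix~\ref{app:fix}. Here the upper and lower bounds hold
at the same value of $\epsilon$.

\begin{remark}
The verifiers in both theorems tolerate imperfect models. The proofs show that
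they release with probability at least $3/4$ under every law with $P\sim\rho$ for
which $\ECE(P)$ is at most $\rho(S_0)+\sqrt B/n$ or $\Phi_n(W)$, respectively.
\end{remark}

\section{Alternative approaches}

One alternative is to leave the model unchanged and assume that
$\Prob(Y\mid P)$ is smooth. \citet{Lee2023} found the minimax testing rates for
classification in this setting. Another is to weaken the calibration error until
it can be estimated \citep{Blasiok2023}. For many classes, even the distance to
calibration needs exponentially many samples to test in the worst case
\citep{Gopalan2024}. \citet{Blasiok2024} relate kernel smoothing to the ECE of a
noisy binary model, an idea that is also behind \eqref{eq:sandwich}.

Trade-offs between calibration and accuracy have been studied for binary histogram
binning \citep{Sun2023}, for a weaker multi-class error \citep{Bairaktari2025},
and for online recalibration \citep{Hu2026}. These works analyse particular
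procedures or worst-case rates.

The closest precedent for our formula is due to \citet{LeeBarber2021}. They showed
that distribution-free confidence intervals for a regression function have squared
length of order $\sqrt M/n$, where $M$ is an effective support size of the
features. There the features are given. In our problem the verifier may transform
them in any randomized way, and the task is to identify the best transformation.

Our proofs borrow several ideas. Hidden atoms are a standard device in
distribution-free lower bounds \citep{Barber2020}, and the second moment bound for
mixtures goes back to Ingster \citep[see][]{Ingster2003}. The test in
Theorem~\ref{thm:free}(a) is a variant of the $\chi^2$ identity test
\citep{Acharya2015}. The radius $r_1$ in Appendix~\ref{app:free} underlies the
distance to a measure of \citet{Chazal2011}. The radius $r_2$ and the greedy
covering are adapted from \citet{Mettu2003}.

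\section{Examples}\label{sec:examples}

We evaluate the two formulas in three settings. The proofs are in
Appendix~\ref{app:examples}.

\subsection{Parametric models}

\begin{corollary}\label{cor:parametric}
Let $P=p_\vartheta$, where $\vartheta$ has a bounded density on $[0,1]^a$ and
$\vartheta\mapsto\mu_{p_\vartheta}$ is bi-Lipschitz. Assume (N). Then for
$\epsilon\le1$
\[
\alpha_n^\fix(\epsilon)\asymp\alpha_n^\free(\epsilon)\asymp
\min\{1,\epsilon^{-a/4}/n\},
\]
with constants that depend only on $a$, $\sigma$, the density bound and the
Lipschitz constants.
\end{corollary}

The smallest common value of error and loss is thus of order $n^{-4/(a+4)}$. For
classifiers with $m$ classes and predictions in the interior of the simplex,
$a=m-1$. For univariate normal predictions whose mean and standard deviation vary
in a compact box, and a Gaussian kernel $k_\cY$, we have $a=2$ and the rate
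$n^{-2/3}$.

\subsection{Nonparametric regression}

Let $\cY=[0,1]$ and $\phi(y)=\one_{[y,1]}\in L^2[0,1]$. Then $\mu_p$ is the
distribution function of $p$ and the kernel score is the CRPS.

\begin{corollary}\label{cor:crps}
Let $\epsilon\le1/128$. For every $\rho$ we have
$\alpha_n^\free(\epsilon)\le e^{C/\sqrt\epsilon}/n$. There is a $\rho$ for which
$\alpha_n^\fix(\epsilon)\ge c$ whenever $n\le e^{c/\sqrt\epsilon}$.
\end{corollary}

In the worst case, verifying a small constant error from $n$ labels therefore
costs order $1/\log^2n$ in CRPS.

\subsection{High-dimensional regression}

Let $\cY=\mathbb R^{1+m}$ and $k_\cY(y,y')=\frac12\exp(-\|y-y'\|^2/2)$. Let $X$ be
uniform on $\{-1,1\}^m$ and
\[
P_X=\mathcal N(0,1)\otimes\mathcal N\big(X/\sqrt m,\ I_m/m\big).
\]

\begin{corollary}\label{cor:separation}
Fix $\alpha,\epsilon\in(0,c)$. For all sufficiently large $m$, the least number of
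labels for which this model has an $(\alpha,\epsilon)$-verifier is
\[
e^{\Theta(m)}\ \text{ over all laws},\qquad
m^{\Theta(\log(1/\alpha)/\epsilon)}\ \text{ over the laws with }P\sim\rho,
\]
with universal constants in both exponents.
\end{corollary}

The polynomial bound is achieved by adding noise. So noise can be far more
efficient than any distribution-free method, but by Theorem~\ref{thm:free} only if
the distribution of the predictions can be trusted.

\section{Conclusion}

For models that satisfy (N), we characterized up to constants how much accuracy
must be given up to verify calibration. For distribution-free guarantees the
answer is a quantization error, and binning is optimal. For a trusted distribution
of predictions the answer is spectral, and a kernel calibration test is optimal.

Several questions remain open. Our constants are large, and we have not addressed
the cost of computing an optimal garbling. The lower bounds are proved for the
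guarantee (V) in expectation, and not for the weaker guarantee in probability.
Finally, we treated $\rho$ as known. A finite sample of unlabelled features from
the data distribution should interpolate between our two settings, and
Corollary~\ref{cor:separation} shows that much can happen in between.

\appendix
\numberwithin{equation}{section}

\section{General setting}

All spaces are standard Borel and all procedures are jointly measurable, so
conditional distributions can be chosen measurably in all parameters. Open and
closed balls for $d$ are denoted by $\ball(p,r)$ and $\bar\ball(p,r)$.

For a garbling $W$, let $K_W$ be the operator $f\mapsto\Exp[f(P')\mid P=\cdot\,]$
on $L^2(\rho)$. Since $\langle f,K_Wf\rangle=\Exp(\Exp[f(P)\mid W])^2$, we have
$0\preceq K_W\preceq I$. For $k\in\cK$ with feature map $\psi$,
\begin{equation}\label{eq:pairing}
\Exp k(P,P')=\tr(K_Wk)=\Exp\big\|\Exp[\psi(P)\mid W]\big\|^2 .
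\end{equation}
For a post-processing $G$ we write $K_G$ for the operator of the garbling $W=Q$.

Let $\cK_0\subset\cK$ consist of the kernels with a finite-dimensional feature
map. This set is convex, since feature maps can be concatenated. Truncating the
coordinates of $\psi$ does not increase $\|k\|_\HS$, and the values in
\eqref{eq:pairing} converge. Hence $\cK$ can be replaced by $\cK_0$ in
Definition~\ref{def:phi}.

We use two published results.
\begin{itemize}
\item \emph{Minimax theorem} \citep{Fan1953}. Let $F(x,y)$ be convex and lower
semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set.
Then $\min_x\sup_yF=\sup_y\min_xF$.
\item \emph{Maurey--Pisier inequality} \citep[Theorem~2.2]{Pisier1986}. Let $g,h$
be independent standard normal vectors, and let $f$ be smooth and Lipschitz with
$\Exp f(g)=0$. Then
$\Exp e^{f(g)}\le\Exp\exp(\frac\pi2\langle\nabla f(g),h\rangle)$.
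\end{itemize}

\section{Proof of Theorem~\ref{thm:fix}}\label{app:fix}

\subsection{Upper bound}

Fix a garbling $W$ and write $K=K_W$ and $\Phi=\Phi_n(W)$.

\begin{lemma}\label{lem:dual}
There is an operator $A$ with $0\preceq A\preceq I$ and $\|A\|_\HS\le n\Phi$ such
that $\tr(Kk)\le\Phi+\tr(Ak)$ for all $k\in\cK$.
\end{lemma}

\begin{proof}
The operators with the first two properties form a weakly compact convex set in
the space of Hilbert--Schmidt operators. By the minimax theorem and truncation, it
suffices to find a suitable $A$ for each single $k\in\cK_0$. Dividing by
$\max\{1,n\|k\|_\HS\}$ shows that
\begin{equation}\label{eq:scaling}
\tr(Kk)\le\Phi+n\Phi\|k\|_\HS\qquad\text{for all }k\in\cK_0 .
\end{equation}

Let $\lambda_1,\dots,\lambda_l$ be the positive eigenvalues of $k$. If
$l\le n^2\Phi^2$, take $A$ to be the projection onto the range of $k$. Then
$\tr(Kk)\le\tr k=\tr(Ak)$.

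Otherwise choose $s>0$ with $\sum_j\min\{1,\lambda_j/s\}^2=n^2\Phi^2$, and set
$A=\min\{1,k/s\}$ by spectral calculus. Then $k=(k-s)_++sA$. The operator $sA$ has
the form $k\,h(k)$ with $0\le h\le1$. It therefore belongs to $\cK_0$, with
feature map $h(\Sigma)^{1/2}\psi$, where $\Sigma=\int\psi\psi^{\mathsf T}\dd\rho$.
Using $K\preceq I$ for the first summand and \eqref{eq:scaling} for the second
gives
\[
\tr(Kk)\le\tr(k-s)_++\Phi+sn^2\Phi^2=\Phi+\tr(Ak).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(a)]
Consider a law with $P\sim\rho$. Let $b(p)=\Exp[\phi(Y)-\mu_P\mid P=p]$, so that
$\|b(p)\|\le1$ and $k_b(p,p')=\langle b(p),b(p')\rangle$ belongs to $\cK$. Put
$\theta=\Exp U=\tr(Ak_b)$. Since $\bar P$ is a function of $W$, Jensen's
inequality and Lemma~\ref{lem:dual} give
\[
\ECE(\bar P)\le\Exp\big\|\Exp[b(P)\mid W]\big\|^2=\tr(Kk_b)\le\Phi+\theta .
\]
Moreover $\theta\le\tr k_b=\ECE(P)$. This proves \eqref{eq:sandwich}.

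The conditional mean of a summand in \eqref{eq:ustat}, given $(P_i,Y_i)$, is
$\langle\phi(Y_i)-\mu_{P_i},(Ab)(P_i)\rangle$. Its second moment is at most
$\|Ab\|^2_{L^2(\rho)}\le\theta$. The variance formula for U-statistics and
$\Phi\ge1/n$ yield
\[
\Var U\le\frac{4\theta}n+\frac{2\|A\|_\HS^2}{n(n-1)}\le4\Phi^2x,
\qquad\text{where } x=1+\theta/\Phi .
\]
If $\theta\le\Phi$, then $\Prob(U>7\Phi)\le8/36$ by Chebyshev's inequality. This
proves (P). If $x\ge16$, then $\Prob(U\le7\Phi)\le4x/(x-8)^2\le16/x$. In all cases
$\ECE(\bar P)\Prob(U\le7\Phi)\le\Phi x\min\{1,16/x\}\le16\Phi$, which is (V).
\end{proof}

\subsection{Tilted outcomes}

Assume (N) and define
\[
\tau(p,y)=\sigma\,\frac{t(y)-\int t\,\dd p}{\Var_{Z\sim p}t(Z)} .
\]
The oscillation of $t$ is at most one. Hence $|\tau|\le1$,
$\int\tau(p,\cdot)\,\dd p=0$ and $\int t\,\tau(p,\cdot)\,\dd p=\sigma$.

Let $k\in\cK_0$ have feature map $\psi$, and let $g$ be a standard normal vector
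of the same dimension. Put $a(p)=\exp((\|\psi(p)\|^2-1)/2)\le1$ and
\[
\beta_g(p)=a(p)\sin\langle g,\psi(p)\rangle,\qquad
\gamma_g(p)=a(p)\cos\langle g,\psi(p)\rangle .
\]
Then $\nabla_g\beta_g=\gamma_g\psi$, $\Exp\beta_g(p)=0$, and
$\Exp\gamma_g(p)=c_0\coloneqq e^{-1/2}$.

With $\kappa=1/48$, let $\Prob_g$ be the law with density
$1+\kappa\beta_g(p)\tau(p,y)$ with respect to $\Prob_\rho$. Under it
$P\sim\rho$. We write $\ECE_g$ for calibration errors under $\Prob_g$.

Let $\omega$ consist of the $n$ observations and the internal randomness of a
procedure. Denote by $\Exp_0$ expectation with data from $\Prob_\rho$. Denote by
$\Exp_1$ expectation when first $g$ is drawn and then the data are drawn from
$\Prob_g$. Let $\Lambda(\omega)$ be the likelihood ratio of the second
distribution of $\omega$ with respect to the first.

\begin{lemma}\label{lem:chi}
If $\|k\|_\HS\le1/n$, then $\Exp_0(1-\Lambda)_+\le1/4$.
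\end{lemma}

\begin{proof}
Let $g',h,h'$ be further independent standard normal vectors. Put
$v(p)=\int\tau(p,\cdot)^2\dd p\le1$ and $\Xi=\int\beta_g\beta_{g'}v\,\dd\rho$. Then
\[
\Exp_0\Lambda^2=\Exp(1+\kappa^2\Xi)^n\le\Exp e^{n\kappa^2\Xi}.
\]
The function $\Xi$ is odd in $g$ and in $g'$. Applying the Maurey--Pisier
inequality first in $g$ and then in $g'$ gives
\[
\Exp e^{n\kappa^2\Xi}\le\Exp\exp(\lambda\,h^{\mathsf T}Nh'),\qquad
\lambda=\frac{\pi^2n\kappa^2}4,\qquad
N=\int\gamma_g\gamma_{g'}v\,\psi\psi^{\mathsf T}\dd\rho .
\]
Since $|\gamma_g\gamma_{g'}v|\le1$, we have
$\|N\|_\HS^2\le\|k\|_\HS^2\le n^{-2}$. Given $g$ and $g'$, the last expectation is
\[
\det(I-\lambda^2N^2)^{-1/2}\le(1-\lambda^2/n^2)^{-1/2}\le5/4 .
\]
Hence $\Exp_0(1-\Lambda)_+=\frac12\Exp_0|\Lambda-1|\le1/4$.
\end{proof}

The next lemma says that a procedure cannot use the data to remove the hidden
tilt, even though it chooses $G$ after seeing them. The proof is a variant of the
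van Trees inequality \citep{Gill1995}.

\begin{lemma}\label{lem:posterior}
For every event $\cE$ that is determined by $\omega$ and on which a
post-processing $G$ is released,
\[
\Exp_1[\one_\cE\tr(K_Gk)]\le
\frac6{\kappa^2\sigma^2}\Exp_1[\one_\cE\ECE_g(G)]+\frac n8\|k\|_\HS^2 .
\]
\end{lemma}

\begin{proof}
The posterior density of $g$ given $\omega$ is proportional to $e^{-V}$, where
\[
V(g)=\tfrac12\|g\|^2-\sum_{i=1}^n\ell_i\big(\langle g,\psi(P_i)\rangle\big),
\qquad
\ell_i(x)=\log\big(1+\kappa a(P_i)\tau(P_i,Y_i)\sin x\big).
\]
We have $|\ell_i'|,|\ell_i''|\le2\kappa$. Write $\Exp_\omega$ for posterior
expectation. For smooth $f$ that grows at most linearly and has bounded gradient,
and any vector $v$, integration by parts gives
\begin{equation}\label{eq:ibp}
\Exp_\omega[f\,\partial_vV]=\Exp_\omega[\partial_vf].
\end{equation}

\emph{The posterior mean of $\gamma_g$.} Let
$\hat\gamma(p)=\Exp_\omega\gamma_g(p)-c_0$. We claim that
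\begin{equation}\label{eq:gammahat}
\Exp_1\int\hat\gamma^2\dd\rho\le4\kappa^2n\|k\|_\HS^2 .
\end{equation}
Fix $p$, and let $s=\|\psi(p)\|$, $x=\langle g,\psi(p)\rangle$ and
$h(x)=a(p)\cos x-c_0$. Under the prior, $x\sim\mathcal N(0,s^2)$ and $h(x)$ is
centred. The Stein equation $h(x)=xu(x)-s^2u'(x)$ has the solution
\[
u(x)=\int_0^1\Exp_{\zeta\sim\mathcal N(0,1)}
h'\big(\lambda x+\sqrt{1-\lambda^2}\,s\zeta\big)\,\dd\lambda
\]
\citep[see][]{Chen2011}, and $|u|\le1$. Applying \eqref{eq:ibp} with $f=u(x)$ and
$v=\psi(p)$ gives
\[
\hat\gamma(p)=\Exp_\omega\Big[u(x)\sum_i
\ell_i'\big(\langle g,\psi(P_i)\rangle\big)\,k(p,P_i)\Big].
\]
Given $g$ and $P_1,\dots,P_n$, the scores $\ell_i'$ are independent and centred.
Jensen's inequality therefore gives
$\Exp_1\hat\gamma(p)^2\le4\kappa^2n\int k(p,\cdot)^2\dd\rho$. Integrating over $p$
proves \eqref{eq:gammahat}.

\emph{The posterior risk.} Fix $\omega\in\cE$. Let $\nu_q$ be the distribution of
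$P$ given $Q=q$, which does not depend on $g$. Put
$F_q(g)=\int\beta_g\,\dd\nu_q$ and $v_q=\int\psi\,\dd\nu_q$. Since $\|t\|\le1$,
comparing the integrals of $t$ under $\Prob_g(Y\mid Q)$ and under $Q$ gives
\[
\ECE_g(G)\ge\kappa^2\sigma^2\,\Exp_Q\big(F_Q(g)-z_Q\big)^2
\]
for some numbers $z_q$ that do not depend on $g$.

Fix $q$ and drop it from the notation. By \eqref{eq:ibp},
\begin{align*}
\Exp_\omega[(F-z)\partial_vV]
&=c_0\|v\|^2+\int\hat\gamma\,\langle v,\psi\rangle\,\dd\nu,\\
\Exp_\omega[(\partial_vV)^2]=\Exp_\omega[\partial_v^2V]
&\le\|v\|^2+2\kappa\sum_i\int k(\cdot,P_i)^2\dd\nu .
\end{align*}
We use $(F-z)^2\ge2c_0(F-z)\partial_vV-c_0^2(\partial_vV)^2$, together with
$2c_0|\hat\gamma\langle v,\psi\rangle|\le\frac12c_0^2\|v\|^2+2\hat\gamma^2$ and
$c_0^2/2\ge1/6$. This gives
\[
\Exp_\omega(F-z)^2\ge\frac16\|v\|^2-2\int\hat\gamma^2\dd\nu
-\frac{2\kappa}e\sum_i\int k(\cdot,P_i)^2\dd\nu .
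\]
Average over $Q$. By \eqref{eq:pairing}, $\|v\|^2$ becomes $\tr(K_Gk)$, and $\nu$
becomes $\rho$. Now multiply by $\one_\cE$ and take expectations. By
\eqref{eq:gammahat}, the two subtracted terms contribute at most
$(8\kappa^2+2\kappa/e)\,n\|k\|_\HS^2\le\kappa n\|k\|_\HS^2$. The lemma follows
because $6\kappa=1/8$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(b)]
Consider an $(\alpha,\epsilon)$-verifier over the laws with $P\sim\rho$. Let $\cE$
be the event that it releases a $G$ with $L(G)\le\epsilon$. Let $\mathcal D$ be
the set of functions $f(\omega)$ with $0\le f\le2\cdot\one_\cE$ and $\Exp_0f=1$.
This set is convex and weakly compact in $L^2$.

Take $k\in\cK_0$ with $\|k\|_\HS\le1/n$. By (P) and Lemma~\ref{lem:chi},
$\Exp_0[\one_\cE\min\{\Lambda,1\}]\ge1/2$. Normalizing
$\one_\cE\min\{\Lambda,1\}$ thus gives an $f\in\mathcal D$ with
$f\le2\Lambda\one_\cE$. By Lemma~\ref{lem:posterior}, and (V) applied to each
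$\Prob_g$,
\begin{equation}\label{eq:onef}
\Exp_0[f\tr(K_Gk)]\le\frac{12\alpha}{\kappa^2\sigma^2}+\frac1{4n}.
\end{equation}
By the minimax theorem, a single $f\in\mathcal D$ satisfies \eqref{eq:onef} for
all such $k$.

Draw $\omega$ with density $f$, independently of $P$. Draw $Q$ from the
post-processing released at $\omega$, and set $W=(\omega,Q)$. The left-hand side
of \eqref{eq:onef} equals $\tr(K_Wk)$. The mixture $\bar P$ has the least loss
among all predictions based on $W$, so
$\Delta(W)\le\Exp_0[fL(G)]\le\epsilon$. Since $1/n\le\Phi_n(W)$, we conclude that
\begin{equation}\label{eq:goodW}
\Delta(W)\le\epsilon,\qquad
\frac1n\le\Phi_n(W)\le\frac{16\alpha}{\kappa^2\sigma^2}\le C_\star\sigma^{-2}\alpha .
\end{equation}

The optimality of $\bar P$ is the only property of the loss used in either part of
the theorem. It also holds for the Kullback--Leibler divergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

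\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Let $G$ be a trimmed binning with loss at most $\epsilon$. Put
\[
a=\rho(S_0)+\sqrt B/n,\qquad\rho_j=\rho(S_j),\qquad w_j=\rho_j+a/B
\qquad(0\le j\le B).
\]
For a pair $(P,Y)$ let $J$ be the index with $P\in S_J$. Let
$z=\phi(Y)-\mu_{\bar p_J}$ if $J\ge1$, and $z=0$ if $J=0$. In
$\mathbb R^{B+1}\otimes(\cH\oplus\mathbb R)$ define
\[
\zeta=w_J^{-1/2}e_J\otimes(z,1),\qquad
\xi=\zeta-\sum_{j=0}^B\rho_jw_j^{-1/2}e_j\otimes(0,1).
\]
Take two disjoint subsamples of size $l=\lfloor n/2\rfloor\ge n/3$. On each,
compute the average $U$ of $\langle\xi_i,\xi_{i'}\rangle$ over distinct indices.
Release $G$ if both averages are at most $121a$.

Consider an arbitrary law. Let $\rho_j'=\Prob(J=j)$ and
$\nu_j=\Exp[z\one\{J=j\}]$, so that $\|\nu_j\|\le\rho_j'$. Then
\[
\theta\coloneqq\Exp U=\|\Exp\xi\|^2
=\sum_{j=0}^B\frac{\|\nu_j\|^2+(\rho_j'-\rho_j)^2}{w_j}.
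\]
Put $x=1+\theta/a$.

\emph{The calibration error.} By Jensen's inequality,
$\ECE(G)\le\rho_0'+\sum_{j\ge1}\|\nu_j\|^2/\rho_j'$, where $0/0=0$. Since
$w_0\le2a$, we have $\rho_0'\le a+\sqrt{2a\theta}\le2a+\theta$. For $j\ge1$ there
are three cases.
\begin{itemize}
\item If $\rho_j'\ge w_j/2$, the $j$th term is at most $2\|\nu_j\|^2/w_j$.
\item If $\rho_j'<w_j/2$ and $\rho_j\le3a/B$, it is at most $\rho_j'\le2a/B$.
\item Otherwise $\rho_j-\rho_j'>w_j/4$, and the term is at most
$w_j/2\le8(\rho_j'-\rho_j)^2/w_j$.
\end{itemize}
Hence $\ECE(G)\le4a+9\theta\le9ax$.

\emph{The variance.} The covariance operator $\Sigma$ of $\xi$ is dominated by
$\Exp\zeta\otimes\zeta$. The latter is block diagonal, and its $j$th block has
trace at most $2\rho_j'/w_j$. Using $\rho_j\le w_j$, $w_j\ge a/B$ and
$B\le n^2a^2$, we get
\[
\|\Sigma\|_\HS^2\le4\sum_j(\rho_j'/w_j)^2\le8(B+1)+8B\theta/a\le16n^2a^2x .
\]
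Therefore
\[
\Var U=\frac4l\langle\Exp\xi,\Sigma\Exp\xi\rangle
+\frac{2\|\Sigma\|_\HS^2}{l(l-1)}\le624\,a^2x^{3/2}.
\]

\emph{Conclusion.} If $P\sim\rho$, then $\theta\le\ECE(P)$ by Jensen's inequality.
If $\theta\le a$, each average exceeds $121a$ with probability at most
$624\cdot2^{3/2}/120^2<1/8$. This proves (P).

If $x\ge244$, then $\theta-121a\ge ax/2$, so each average is at most $121a$ with
probability at most $2496x^{-1/2}$. The two averages are independent. Hence $G$ is
released with probability at most $2496^2/x$, and this bound is trivial for
$x<244$. Since $\ECE(G)\le9ax$, (V) holds with $\alpha=9\cdot2496^2a$.
\end{proof}

\subsection{A covering lemma}

\begin{lemma}\label{lem:cover}
Let $R>0$, let $r\colon\cP\to(0,\infty)$ be measurable with $\inf r>0$, and put
$\tilde r=\min\{r,R\}$. Assume that the masses $\rho(\bar\ball(p,r(p)))$ are
bounded away from zero on $\{r<R\}$. Then there are finitely many points $c_j$
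with $r(c_j)<R$ and a measurable partition $S_0,S_1,\dots$ of $\cP$ such that
\begin{enumerate}
\item[(i)] $S_0\subset\{r\ge R\}$;
\item[(ii)] $S_j$ contains $\ball_j=\bar\ball(c_j,r(c_j))$, and
$r(c_j)\le2\tilde r$ on $\ball_j$;
\item[(iii)] $d(p,c_j)\le4\tilde r(p)$ for all $p\in S_j$ and $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $c_1,\dots,c_{j-1}$, let
\[
T_j=\{p:r(p)<R\text{ and }d(p,c_i)>4r(p)\text{ for all }i<j\}.
\]
If $T_j$ is non-empty, choose $c_j\in T_j$ with $r(c_j)\le2\inf_{T_j}r$. For $i<j$
we have $r(c_i)\le2r(c_j)$ and $d(c_i,c_j)>4r(c_j)$. The balls $\ball_j$ are
therefore disjoint, and the process stops after finitely many steps.

Suppose that $q\in\ball_j$ has $r(q)<r(c_j)/2$. Then $r(q)<R$ and $q\notin T_j$.
So $d(q,c_i)\le4r(q)<2r(c_j)$ for some $i<j$, and $d(c_j,c_i)<3r(c_j)$. This
contradicts $c_j\in T_j$. Hence $r(c_j)\le2\tilde r$ on $\ball_j$.

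Put $\ball_j$ into $S_j$. Assign every other point $p$ with $r(p)<R$ to the first
centre within distance $4r(p)$. The remaining points form $S_0$.
\end{proof}

\subsection{Lower bound}

Assume (N), and fix an $(\alpha,\epsilon)$-verifier over all laws. It is in
particular a verifier over the laws with $P\sim\rho$, so there is a garbling $W$
that satisfies \eqref{eq:goodW}. Because $C_\star\sigma^{-2}\alpha\ge1/n$, we can
choose
\[
\delta\in[8C_\star\sigma^{-2}\alpha,\ 9C_\star\sigma^{-2}\alpha]
\]
such that $n\delta$ is an integer. Then $n\delta\ge8$ and $\Phi_n(W)\le\delta$.

We have to show that $\Gamma_n(C\epsilon)\le C\delta$. Since $\Gamma_n\le2$, we
may assume that $\delta<1$. Set
\[
M=4n^2\delta^2,\qquad w=\delta/M,\qquad R^2=32\epsilon/\delta,
\]
and define
\[
r_1(p)=\inf\{r\ge0:\rho(\bar\ball(p,r))\ge w\}.
\]
This function is $1$-Lipschitz. The closed ball of radius $r_1(p)$ around $p$ has
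mass at least $w$, and the open ball has mass at most $w$.

\begin{lemma}[Hidden atoms]\label{lem:atoms}
$\int\min\{r_1^2,R^2\}\,\dd\rho\le\delta R^2=32\epsilon$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a function $s$ with
$0\le s\le\min\{1,r_1^2/R^2\}$ and $\int s\,\dd\rho=\delta$. Draw i.i.d.\ pairs
$(p_j,y_j)$, $j=1,\dots,M$, with $p_j\sim s\rho/\delta$ and $y_j\sim p_j$. Consider
the random law that consists of the measure
$(1-s(p))\Prob_\rho(\dd p,\dd y)$ and an atom of mass $w$ at each $(p_j,y_j)$. Run
the verifier on data from this law, and record for each observation from which
component it was drawn.

\emph{The atoms are not noticed.} Some atom is drawn twice with probability at
most $\binom n2Mw^2\le1/8$. If we replace every repeated draw by a fresh atom, we
obtain an i.i.d.\ sample from $\Prob_\rho$. By (P), a $G$ with $L(G)\le\epsilon$
is therefore released with probability at least $5/8$. More than $M/2$ atoms are
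drawn with probability at most $2n\delta/M\le1/16$.

So with probability at least $1/2$, such a $G$ is released and at least $M/2$
atoms have not been drawn. We call these atoms unseen. Condition on the data, the
recorded components and the internal randomness, and assume that this event
occurs. Then $G$ is fixed, and the unseen pairs are still i.i.d.\ with their
original distribution.

\emph{An unseen atom is hardly diluted.} Let $N(p)=\ball(p,r_1(p)/2)$. If
$q\in N(p)$, then $r_1(q)\ge r_1(p)-d(p,q)>d(p,q)$. Consequently
\begin{equation}\label{eq:reverse}
\rho\{p:q\in N(p)\}\le w\qquad\text{for every }q\in\cP .
\end{equation}
Let $j$ be unseen. By Markov's inequality and $s\le r_1^2/R^2$,
\begin{equation}\label{eq:stay}
\Exp\big[1-G(p_j,N(p_j))\big]\le\frac{4L(G)}{\delta R^2}\le\frac18 .
\end{equation}

Let $\varpi$ be the distribution of $Q$ under the random law. We bound
$\Exp\varpi(N(p_j))$ by splitting it according to the origin of $Q$.
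\begin{itemize}
\item Atom $j$ contributes at most $w$.
\item By \eqref{eq:reverse}, any given $q$ lies in $N(p_j)$ with probability at
most $w/\delta$. The other atoms are independent of $p_j$ and have total mass at
most $\delta$. They contribute at most $w$.
\item The rest of the law is dominated by $\Prob_\rho$. Its predictions in
$\ball(p_j,r_1(p_j))$ contribute at most $w$.
\item It remains to count $P\sim\rho$ with $d(P,p_j)\ge r_1(p_j)$ and
$Q\in N(p_j)$. In this case $d(P,Q)>r_1(p_j)/2$, and thus
$s(p_j)\le4d^2(P,Q)/R^2$. Integrating first over $p_j$ and using
\eqref{eq:reverse} bounds this contribution by $4wL(G)/(\delta R^2)\le w/8$.
\end{itemize}
Hence $\Exp\varpi(N(p_j))\le4w$.

\emph{The released model is miscalibrated.} Fix all the $p_j$. Then $\varpi$ does
not depend on the $y_j$. Let $h_j$ be the density of $wG(p_j,\cdot)$ with respect
to $\varpi$. The conditional mean $\Exp[\phi(Y)\mid Q=q]$ is the sum of
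$h_j(q)\phi(y_j)$ over the unseen $j$, plus a term that does not involve their
outcomes. These outcomes are independent, and
$\Exp\|\phi(y_j)-\mu_{p_j}\|^2\ge\sigma$ by (N). Averaging over them and using the
Cauchy--Schwarz inequality gives
\[
\Exp\ECE(G)\ge\sigma\sum_{j\text{ unseen}}\int h_j^2\,\dd\varpi
\ge\sigma\sum_{j\text{ unseen}}\frac{w^2G(p_j,N(p_j))^2}{\varpi(N(p_j))}.
\]
Now average over the $p_j$. The function $(x,y)\mapsto x^2/y$ is convex, so by
\eqref{eq:stay} and $\Exp\varpi(N(p_j))\le4w$ the result is at least
\[
\sigma\cdot\frac M2\cdot\frac{w^2(7/8)^2}{4w}\ge\frac{\sigma\delta}{11}.
\]
Condition (V) holds for every realization of the random law. Therefore
$\alpha\ge\sigma\delta/22$. Since $\sigma\le1$, this contradicts the choice of
$\delta$.
\end{proof}

\begin{lemma}[A coupling with small density]\label{lem:coupling}
There are a set $D_0$ with $\rho(D_0)\le\delta$ and random variables
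$\tilde P,\tilde P'$, each with distribution $\rho$, such that
$\Exp d^2(\tilde P,\tilde P')\le6400\epsilon$. Moreover, their joint distribution,
restricted to $(\cP\setminus D_0)^2$, has a density $H$ with respect to
$\rho\otimes\rho$ that satisfies $\|H\|_\HS^2\le M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $r=\max\{r_1,\sqrt\epsilon\}$, and call the cells
$D_0,D_1,\dots$. Each $D_j$ with $j\ge1$ has mass at least $w$. Since
$\sqrt\epsilon<R$, Lemma~\ref{lem:atoms} gives
\[
\rho(D_0)\le\rho\{r_1\ge R\}\le\delta,\qquad
\sum_{j\ge1}\int_{D_j}d^2(p,c_j)\,\rho(\dd p)\le16\cdot33\epsilon=528\epsilon .
\]

Let $P,P'$ be conditionally i.i.d.\ given $W$. If $P\in D_0$, set $\tilde P=P$.
Otherwise draw $\tilde P$ from $\rho$ conditioned on the cell of $P$. Obtain
$\tilde P'$ from $P'$ in the same way, independently. Then
$\Exp d^2(P,\tilde P)$ is twice the variance within cells, so it is at most
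$1056\epsilon$. Also $\Exp d^2(P,P')\le2\epsilon$. Hence
\[
\Exp d^2(\tilde P,\tilde P')\le3(1056+2+1056)\epsilon\le6400\epsilon .
\]

On $D_i\times D_j$ with $i,j\ge1$, the joint density is
\[
H=\frac{\Prob(P\in D_i,\,P'\in D_j)}{\rho(D_i)\rho(D_j)}.
\]
Set $H=0$ elsewhere. Since $P$ and $P'$ are conditionally i.i.d., $H$ is a
positive semidefinite kernel of finite rank. Its diagonal is at most $1/w$, and
$\Exp H(P,P')=\|H\|_\HS^2$. If $H\neq0$, the kernel
\[
k=\min\{w,\ 1/(n\|H\|_\HS)\}\,H
\]
is therefore admissible in Definition~\ref{def:phi}. It follows that
\[
\min\{w\|H\|_\HS^2,\ \|H\|_\HS/n\}\le\Phi_n(W)\le\delta,
\]
and so $\|H\|_\HS^2\le\max\{\delta/w,\,n^2\delta^2\}=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Define
\[
r_2(p)=\inf\{r>0:r^2\rho(\bar\ball(p,r))\ge\epsilon/M\}.
\]
This function is $1$-Lipschitz and at least $\sqrt{\epsilon/M}$. It satisfies
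\begin{equation}\label{eq:r2}
r_2(p)^2\rho\big(\bar\ball(p,r_2(p))\big)\ge\frac\epsilon M,\qquad
r^2\rho\big(\ball(p,r)\big)\le\frac\epsilon M\quad\text{for }r\le r_2(p).
\end{equation}
Let $\tilde r=\min\{r_2,R\}$ and
$V=\int\tilde r^2\dd\rho=\Exp\tilde r(\tilde P)^2$. We split this expectation into
three parts: one of $\tilde P,\tilde P'$ lies in $D_0$; or
$d(\tilde P,\tilde P')\ge\tilde r(\tilde P)$; or neither. By
Lemma~\ref{lem:coupling}, the Cauchy--Schwarz inequality and \eqref{eq:r2},
\begin{align*}
V&\le2\delta R^2+6400\epsilon
+\iint\tilde r(p)^2\,\one\{d(p,p')<\tilde r(p)\}\,H(p,p')\,\rho(\dd p)\rho(\dd p')\\
&\le6464\epsilon
+\sqrt M\bigg(\int\tilde r(p)^4\rho\big(\ball(p,\tilde r(p))\big)\,\rho(\dd p)\bigg)^{1/2}
\le6464\epsilon+\sqrt{\epsilon V}.
\end{align*}
Hence $V\le13000\epsilon$.

Apply Lemma~\ref{lem:cover} with $r=r_2$. This is possible because by
\eqref{eq:r2} the relevant balls have mass at least $\epsilon/(MR^2)$. Let
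$S_0,\dots,S_B$ be the resulting partition. By (i),
$\rho(S_0)\le V/R^2\le C\delta$. By (ii) and \eqref{eq:r2},
\[
\frac{B\epsilon}M\le\sum_{j=1}^Br_2(c_j)^2\rho(\ball_j)\le4V .
\]
Thus $B\le CM$ and $\sqrt B/n\le C\delta$. If $B=0$, we add an empty bin, which
costs $1/n\le\delta$.

Finally, replacing the centres $c_j$ by the means $\bar p_j$ can only decrease the
loss. By (iii), the loss of this trimmed binning is at most $16V\le C\epsilon$. We
have shown that $\Gamma_n(C\epsilon)\le C\delta\le C'\sigma^{-2}\alpha$, with
universal constants $C$ and $C'$.
\end{proof}

\section{Examples}\label{app:examples}

In the lower bounds below, $W$ is any garbling with $\Delta(W)\le\epsilon$, so
that $\Exp d^2(P,P')\le2\epsilon$.

\begin{proof}[Proof of Corollary~\ref{cor:parametric}]
Here constants may depend on the quantities listed in the corollary. A grid on
$[0,1]^a$ gives a binning with $S_0=\emptyset$, loss at most $\epsilon$ and
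$B\le C\epsilon^{-a/2}$. Theorem~\ref{thm:free}(a) and the trivial bound
$\ECE\le1$ give the upper bound.

For the lower bound, take $k=\exp(-d^2/(2\epsilon))\in\cK$. By Jensen's
inequality, $\Exp k(P,P')\ge1/e$. The density bound and the lower Lipschitz bound
give $\|k\|_\HS^2\le C\epsilon^{a/2}$. Rescaling $k$ shows that
$\Phi_n(\epsilon)\ge c\min\{1,\epsilon^{-a/4}/n\}$. Now apply
Theorem~\ref{thm:fix}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crps}]
The monotone functions from $[0,1]$ to $[0,1]$ can be covered by $e^{C/r}$ balls
of radius $r$ in $L^2[0,1]$ \citep[Theorem~2.7.5]{Vaart1996}. Taking
$r=\sqrt\epsilon$ and applying Theorem~\ref{thm:free}(a) gives the first claim.

For the second, let $m=\lfloor(32\epsilon)^{-1/2}\rfloor\ge2$. For
$x\in\{0,1\}^m$ let $p_x$ be uniform on the points $(2j-2+x_j)/(2m)$,
$j=1,\dots,m$. Its variance is at least $1/64$, so (N) holds with $t(y)=1-y$ and
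$\sigma=1/64$. If $x$ and $x'$ have Hamming distance $h$, then
$d^2(p_x,p_{x'})=h/(2m^3)$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a
fraction $e^{-m/8}$ of the cube. A greedy choice therefore gives at least
$e^{m/8}$ words at mutual distance at least $m/4$. Let $\rho$ be uniform on the
corresponding $p_x$. Distinct predictions satisfy $d^2\ge1/(8m^2)$, so
$\Prob(P\neq P')\le16m^2\epsilon\le1/2$. The kernel $k=\one\{p=p'\}$ on the
support of $\rho$ has $\|k\|_\HS\le e^{-m/16}$. Hence $\Phi_n(\epsilon)\ge1/2$ for
$n\le e^{m/16}$, and Theorem~\ref{thm:fix}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Let $m\ge2$. The function $t(y)=2^{-1/2}e^{-\|y\|^2/2}$ has norm one in $\cH$. It
is a product of a function of the first coordinate and a function of the others.
Independence and Jensen's inequality give
\[
\Var_{Z\sim P_x}t(Z)\ge\tfrac12\big(3^{-1/2}-\tfrac12\big)e^{-2}\ge1/200,
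\]
which is (N). If $x$ and $x'$ have Hamming distance $h$, a Gaussian integral shows
that
\[
\langle\mu_{P_x},\mu_{P_{x'}}\rangle=z_me^{-2h/(m+2)},\qquad
z_m=\tfrac12\,3^{-1/2}(1+2/m)^{-m/2}\in[\tfrac1{10},\tfrac12].
\]
Consequently
\begin{equation}\label{eq:hamming}
\frac h{12m}\le d^2(P_x,P_{x'})\le\frac{2h}m .
\end{equation}

\emph{All laws.} Using $B=2^m$ bins in Theorem~\ref{thm:free}(a) shows that
$C2^{m/2}/\alpha$ labels suffice.

Conversely, let $\epsilon'\le1/768$. By \eqref{eq:hamming}, the points $x$ with
$\mu_{P_x}$ in a given ball of radius $2\sqrt{\epsilon'}$ in $\cH$ have Hamming
diameter at most $m/4$. They therefore have mass at most $e^{-m/8}$. In a trimmed
binning with loss at most $\epsilon'$, the predictions that are moved by more than
$2\sqrt{\epsilon'}$ have mass at most $1/4$. Hence
$\rho(S_0)+Be^{-m/8}\ge3/4$, and
\[
\Gamma_n(\epsilon')\ge\min\{1/2,\ e^{m/16}/(2n)\}.
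\]
For small $\alpha$ and $\epsilon$, Theorem~\ref{thm:free}(b) then forces
$n\ge e^{m/16}$.

\emph{Laws with $P\sim\rho$.} For the upper bound, obtain $W$ from $X$ by flipping
each coordinate independently with probability $\epsilon/2$. By
\eqref{eq:hamming}, $\Delta(W)\le\Exp d^2(P_X,P_W)\le\epsilon$. The operator $K_W$
has eigenvalue $(1-\epsilon)^{2j}$ on the Walsh functions of degree $j$, and at
most $(m+1)^J$ of these functions have degree at most $J$. Since $\tr k\le1$ for
$k\in\cK$, the Cauchy--Schwarz inequality gives
\[
\Phi_n(W)\le e^{-2\epsilon J}+(m+1)^{J/2}/n .
\]
Take $J=\lceil\log(32/\alpha)/(2\epsilon)\rceil$. By Theorem~\ref{thm:fix}(a),
any $n\ge32(m+1)^{J/2}/\alpha$ suffices.

For the lower bound, let $X,X'$ be the points that correspond to $P,P'$. By
\eqref{eq:hamming}, $\Exp\langle X,X'\rangle/m\ge1-48\epsilon$. Take
\[
k(P_x,P_{x'})=(\langle x,x'\rangle/m)^{2j},\qquad
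j=\lfloor\log(1/\alpha)/(384\epsilon)\rfloor .
\]
For small $\alpha$ and $\epsilon$ we have $j\ge1$, and Jensen's inequality gives
\[
\Exp k(P,P')\ge(1-48\epsilon)^{2j}\ge\sqrt\alpha>C_\star\sigma^{-2}\alpha .
\]
The even moments of a sum of independent random signs are bounded by the Gaussian
ones, so $\|k\|_\HS\le(4j/m)^j$. By Theorem~\ref{thm:fix}(b), every
$(\alpha,\epsilon)$-verifier therefore needs $n>(m/(4j))^j$.
\end{proof}

\end{document}
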